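\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\X}{\bm X}
\newcommand{\h}{\bm h}
\newcommand{\one}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cC}{\mathcal C}
\newcommand{\cX}{\mathcal X}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{\textbf{Near-Optimal Memory and Pass Budgets for Repeated Double Machine Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A causal study of a large database often repeats double machine learning (DML) over many treatment--outcome pairs. We determine, up to logarithmic factors, the budget needed to estimate all of their effects at the root-$n$ rate when the $n$ records are scanned $T$ times in a fixed order with $B$ bits of memory. We assume a covariate density bounded above and below, strong overlap, bounded fourth moments, and H\"older nuisance functions of known smoothness in the root-$n$ range. The memory must hold polylogarithmically many bits per requested estimate. Each pair has an explicit cost, and feasibility is governed by the product $TB$. For average treatment effects, the required budget is the sum over treatments of each treatment's most expensive pair; necessity is proved under an explicit polynomial bound on the number of treatments that share an outcome. For expected conditional covariances, the numerators of partialling-out DML, it is the weight of a maximum matching in the graph of pairs. Shared multilevel skeletons attain both budgets with full semiparametric efficiency. The lower bounds hold for any number of passes, even when all storage and processing of the covariates is free.
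\end{abstract}

\section{Introduction}

One observational database commonly serves many causal questions. A registry may be used to study one exposure against hundreds of endpoints, or many exposures against one endpoint. Each question calls for its own nuisance adjustment, as in DML \citep{chern}. The computing resources, however, are fixed for the study as a whole. One therefore needs to know which parts of the work can be shared and what total budget preserves the precision of the full data.

\citet{qu} pose this as a design problem for the whole workflow. Their method, UD-DML, matches treated and control units to a common space-filling skeleton without looking at outcomes, and then fits DML to the $r$ selected records. Under calibration and transport conditions it gives inference on the root-$r$ scale. That analysis concerns one method and one effect. It does not say what the best use of a budget is, how the budget should grow with the list of analyses, or whether anything is lost by building the design without the outcomes.

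The statistical limit without a budget is well understood. With $p$ covariates and nuisance smoothness $\alpha$ and $\beta$, the boundary for root-$n$ estimation is $\alpha+\beta=p/2$ \citep{robins08,robins09}. Above it, efficient estimation needs no smoothness of the covariate density \citep{liu}. Memory constraints have been studied for nonparametric curve estimation \citep{quan}, distribution testing \citep{diak,canonne} and correlation detection \citep{dagan}; see the survey of \citet{berg}. \citet{braverman} and \citet{garg} develop multi-pass lower bounds for coin and planted-structure problems. The closest antecedents of our lower bound are the two-party results of \citet{hadar} on estimating a correlation and the level-one inequality of \citet{girish}. None of these works treats a collection of causal functionals with shared nuisance functions.

This paper makes three contributions. First, under the smoothness model of Section~\ref{sec:model}, it identifies the budget of a workflow up to logarithms. For average treatment effects, costs add over treatments while outcomes share them, subject to a bound on the number of treatments per outcome. For conditional covariances, costs add only over pairs with no variable in common. The two budgets can differ by a power of $n$ for the same list of pairs. Second, it gives an efficient estimator within each budget. For average treatment effects, all of its memory except a polylogarithmic amount per analysis is outcome-blind. Third, it proves the matching lower bounds for any number of sequential passes and with unrestricted access to the covariates. Rotations, quantile transforms and search trees built from the covariates therefore cannot lower the budget of a scanning procedure by more than logarithmic factors.

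Section~\ref{sec:method} gives the model, the estimator and the theorems. Section~\ref{sec:examples} evaluates the budgets for common workflows, and Section~\ref{sec:conclusion} discusses their scope. The proofs are in the appendix.

\section{Methodology}\label{sec:method}

\subsection{DML Workflows under a Fixed Memory and Pass Budget}\label{sec:model}

We observe i.i.d.\ records $\bm O_1,\dots,\bm O_n$. A record contains covariates $\X\in[0,1]^p$, binary treatments $W_i$ and real outcomes $Y_j$. A \emph{workflow} is a set $\cE$ of pairs $(i,j)$, viewed as a bipartite graph without isolated vertices. It may change with $n$. Write
\[
e_i(\bm x)=\E(W_i\mid\X=\bm x),\quad m_{ijg}(\bm x)=\E(Y_j\mid \X=\bm x,W_i=g),\quad m_j(\bm x)=\E(Y_j\mid\X=\bm x).
\]
We consider two families of targets,
\[
\theta_{ij}=\E\{m_{ij1}(\X)-m_{ij0}(\X)\},\qquad \gamma_{ij}=\E\{\operatorname{Cov}(W_i,Y_j\mid\X)\}.
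\]
Under consistency and unconfoundedness, $\theta_{ij}$ is the average treatment effect (ATE). The covariance $\gamma_{ij}$ is the numerator of the partialling-out coefficient, and hence of the overlap-weighted effect \citep{li}. It is also the target of the test of \citet{shah}. The nonparametric efficient influence functions are
\begin{align*}
\psi^\theta_{ij}&=m_{ij1}-m_{ij0}+\frac{W_i(Y_j-m_{ij1})}{e_i}-\frac{(1-W_i)(Y_j-m_{ij0})}{1-e_i}-\theta_{ij},\\
\psi^\gamma_{ij}&=(W_i-e_i)(Y_j-m_j)-\gamma_{ij}.
\end{align*}
The symbol $\vartheta$ stands for either $\theta$ or $\gamma$.

The H\"older norm $\|f\|_\alpha$ is the maximum of the supremum norms of the derivatives of order at most $\lceil\alpha\rceil-1$ and the $(\alpha-\lceil\alpha\rceil+1)$-H\"older constants of the highest of these derivatives.

\begin{assumption}[Model]\label{as:model}
Fix $p$, an integer $M\ge20$ and a finite set $\mathbb S\subset(0,\infty)$. The workflow has $|\cE|\le n^M$. Treatments and outcomes have known indices $\alpha_i,\beta_j\in\mathbb S$, with $\alpha_i+\beta_j>p/2$ for every $(i,j)\in\cE$. The covariate density takes values in $[1/M,M]$, and for every $(i,j)\in\cE$,
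\[
1/M\le e_i\le1-1/M,\qquad \|e_i\|_{\alpha_i}\le M,\qquad \E(Y_j^4\mid\X,W_i)\le M.
\]
The model $\cP^\theta$ consists of all such laws with $\|m_{ijg}\|_{\beta_j}\le M$ for $(i,j)\in\cE$ and $g=0,1$. The model $\cP^\gamma$ consists of all such laws with $\|m_j\|_{\beta_j}\le M$ for all $j$.
\end{assumption}

All constants, including those hidden by $\lesssim$ and $\asymp$, depend only on $(p,M,\mathbb S)$. Statements are made for $n$ larger than such a constant.

A \emph{$(T,B)$-procedure} reads $\bm O_1,\dots,\bm O_n$ in this order $T$ times and keeps a state in $\{0,1\}^B$, starting from a fixed state. Each new state is a measurable function of the old state, the current record, the pass and record numbers, and a random seed independent of the data. The estimates are functions of the final state and the seed. A procedure is \emph{covariate-assisted} if all these functions may also depend on the whole array $\cX=(\X_1,\dots,\X_n)$.

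Define the cost of the pair $(i,j)$ by
\begin{equation}\label{eq:kappa}
\kappa_{ij}=n^{\{(p-2\alpha_i)_++(p-2\beta_j)_+\}/\{2(\alpha_i+\beta_j)\}},
\end{equation}
and the two costs of the workflow by
\begin{equation}\label{eq:K}
K_\theta=\sum_i\ \max_{j:(i,j)\in\cE}\kappa_{ij},\qquad
K_\gamma=\max_{\mathcal M\subset\cE\text{ a matching}}\ \sum_{(i,j)\in\mathcal M}\kappa_{ij}.
\end{equation}
A matching is a set of pairs no two of which share a treatment or an outcome. Thus $K_\gamma\le K_\theta\le\sum_{\cE}\kappa_{ij}$.

\subsection{Shared Multilevel Skeletons}\label{sec:skeleton}

Both targets are built from one bilinear functional. Let $A\in\{0,1\}$, $R$ and $R'$ be functions of a record, and put
\[
a=\frac{\E(R\mid\X)}{\E(A\mid\X)},\qquad b=\frac{\E(R'\mid\X)}{\E(A\mid\X)},\qquad \ip{f}{f'}=\E\{Af(\X)f'(\X)\},\qquad \chi=\ip ab.
\]
Its orthogonal pseudo-outcome is $\psi^*(a,b)=aR'+bR-Aab$. We call $(A,R,R')$ a \emph{component}. The variable that determines $(A,R)$ is its \emph{owner}.

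The ATE is the difference of two components, with $A=\one\{W_i=g\}$, $R=1$ and $R'=AY_j$ for $g=1$ and $g=0$. Both are owned by the treatment. The covariance equals $\E(W_iY_j)-\chi$, with $A=1$ and with $(R,R')$ equal to either $(W_i,Y_j)$ or $(Y_j,W_i)$. Either variable can therefore be its owner. This difference accounts for the two formulas in \eqref{eq:K}.

At level $\ell$, divide $[0,1]^p$ into $k_\ell=2^{p\ell}$ congruent cells. Let $\cV_\ell$ be the space of functions that are polynomials of degree at most $\lceil\max\mathbb S\rceil$ on each cell. Let $a_\ell,b_\ell$ be the projections of $a,b$ on $\cV_\ell$ under $\ip\cdot\cdot$, and set $\chi_\ell=\ip{a_\ell}{b_\ell}$. Orthogonality gives
\begin{equation}\label{eq:telescope}
\chi-\chi_\ell=\ip{a-a_\ell}{b-b_\ell},\qquad \chi_{\ell+1}-\chi_\ell=\ip{a_{\ell+1}-a_\ell}{b-b_\ell}.
\end{equation}
We estimate a coarse $\chi_\ell$ by ordinary DML and estimate each increment on a sample of cells. The telescoping is that of multilevel Monte Carlo \citep{giles}. Training the two factors on separate records follows \citet{newey}.

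Local fits use averaged stochastic approximation with a constant step \citep{polyak,bach}. Fix a level-$\ell$ cell $Q$. Let $\h$ be a basis of the restriction to $Q$ of $\cV_\ell$ or $\cV_{\ell+1}$, orthonormal under the uniform law on $Q$. Put $\eta=1/\sup_Q|\h|^2$. Given $2N$ records in $Q$, write $\h_t=\h(\X_t)$ and compute
\begin{equation}\label{eq:sgd}
\bm v_0=0,\qquad \bm v_t=\bm v_{t-1}+\eta\h_t(R_t-A_t\h_t^\top\bm v_{t-1}),\qquad \bar{\bm v}=\frac1N\sum_{t=N+1}^{2N}\bm v_t.
\end{equation}
The \emph{local fit} is $\widehat a=\h^\top\bar{\bm v}$. Replacing $R$ by $R'$ gives $\widehat b$.

\begin{lemma}[Local fits]\label{lem:fit}
Let $P\in\cP^\vartheta$, and let the records be independent draws from $P(\cdot\mid\X\in Q)$. Let $a_*$ be $a_\ell$ or $a_{\ell+1}$, according to the basis used. Then
\[
\sup_Q|\E\widehat a-a_*|\le Ce^{-cN},\qquad \E\sup_Q|\widehat a-a_*|^2\le C/N.
\]
The same bounds hold for $\widehat b$.
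\end{lemma}

Storing $\widehat b$ for every analysis would prevent any sharing. We need only one linear functional of it, and that can be obtained from weights which do not involve $R'$. Given a vector $\bm c$, start from $\bm z_0=0$ and, for $t=1,\dots,2N$, set
\begin{equation}\label{eq:weights}
\bm z_t'=\bm z_{t-1}+\frac{\bm c}{N}\one\{t\le N\},\qquad w_t=\eta\h_t^\top\bm z_t',\qquad \bm z_t=\bm z_t'-A_tw_t\h_t.
\end{equation}

\begin{lemma}[Shared weights]\label{lem:weights}
For every response $R'$, $\sum_{t=1}^{2N}w_tR_t'=\bm c^\top\bar{\bm v}$, where $\bar{\bm v}$ is computed by \eqref{eq:sgd} with response $R'$ and the records in reverse order.
\end{lemma}

Fix an integer $N_\ell$ and a power $r_\ell\le k_\ell$ of $2^p$. A \emph{round} at level $\ell$ consists of three consecutive segments of $n_\ell=4MN_\ell k_\ell$ records each. At its start, the owner divides the cube into $r_\ell$ congruent cubical strata and independently draws one level-$\ell$ cell uniformly from each. These anchor cells form its skeleton. Each anchor $Q$ is processed as follows.
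\begin{enumerate}
\item The first $2N_\ell$ records of segment 1 in $Q$ give local fits of $a_{\ell+1}$ and $a_\ell$. Call their difference $\widehat d_Q$, extended by zero outside $Q$.
\item In segment 2, each record in $Q$ receives weight $\widehat d_Q(\X_t)$. The owner also accumulates $\bm c_Q=\sum_tA_t\widehat d_Q(\X_t)\h(\X_t)$, using the level-$\ell$ basis.
\item The first $2N_\ell$ records of segment 3 in $Q$ receive the weights $-w_t$ from \eqref{eq:weights}, with $\bm c=\bm c_Q$.
\end{enumerate}
A recursion that runs out of records is stopped. Every analysis served by the owner sums its own $R_t'$ against these weights and multiplies by $k_\ell/(r_\ell n_\ell)$. When no recursion is stopped, Lemma~\ref{lem:weights} shows that the result is
\begin{equation}\label{eq:round}
\widehat\Delta=\frac{k_\ell}{r_\ell n_\ell}\sum_{Q\text{ anchor}}\ \sum_{t\in\text{segment 2}}\widehat d_Q(\X_t)\{R_t'-A_t\widehat b_Q(\X_t)\}.
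\end{equation}
Here $\widehat b_Q$ is a local fit of $b_\ell$ from segment 3. It is never computed or stored.

\subsection{Algorithm, Tuning, and Computational Cost}\label{sec:algorithm}

The \emph{type} of a pair is $(\alpha_i,\beta_j)$. There are at most $|\mathbb S|^2$ types, and we treat them separately. For type $(\alpha,\beta)$, write $\kappa$ for the common value of \eqref{eq:kappa}. Let $\ell_0$ and $\ell_1$ be the least integers with
\[
2^{\ell_0(\alpha\wedge\beta)}\ge\log^2n,\qquad 2^{\ell_1(\alpha+\beta)}\ge\sqrt n\log n.
\]
For $\ell_0\le\ell<\ell_1$, put
\begin{equation}\label{eq:tuning}
N_\ell=\Bigl\lfloor\min\Bigl\{k_\ell^{2(\alpha\wedge\beta)/p},\frac n{12Mk_\ell}\Bigr\}\Bigr\rfloor,
\end{equation}
and let $r_\ell\ge1$ be the least power of $2^p$ that is at least $k_\ell\min\{1,\log^4n/N_\ell\}$. The pilot uses $N_*=\lceil n^{2/3}\rceil$ and $n_*=4MN_*k_{\ell_0}$.

\begin{algorithm}[htbp]
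\caption{Shared-skeleton DML for the pairs of one type}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Phase 1: Allocation}
\State For ATEs, make each treatment the owner of its pairs. For covariances, take a minimum vertex cover of the pairs and assign each pair to an endpoint in the cover.
\Statex \textbf{Phase 2: Coarse DML, during the first pass}
\State For each component, compute local fits $\widehat a,\widehat b\in\cV_{\ell_0}$ in all cells with $N=N_*$. Use the first $n_*$ records for $\widehat a$ and the next $n_*$ for $\widehat b$.
\State On the remaining records, compute the mean and sample variance $\widehat V_{ij}$ of the score. The score is the difference of the two arms' $\psi^*(\widehat a,\widehat b)$ for $\theta$, and $W_iY_j-\psi^*(\widehat a,\widehat b)$ for $\gamma$.
\Statex \textbf{Phase 3: Shared corrections, spread over the $T$ passes}
\State For each owner and each level $\ell_0\le\ell<\ell_1$, run $\lfloor n/(3n_\ell)\rfloor$ consecutive rounds with independent skeletons. For ATEs, do this for each arm.
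\State For each component and level, average \eqref{eq:round} over the rounds. Add the average, with the sign of the component, to the mean from Phase 2.
\State Clip the total to $[-2M,2M]$ to obtain $\widehat\vartheta_{ij}$.
\end{algorithmic}
\end{algorithm}

Outcomes are truncated at $\pm n^2$, and each stored number has $O(\log n)$ bits. Appendix~\ref{app:upper} shows that this precision is enough. Since $\alpha+\beta>p/2$, we have $k_\ell\le n^{p/\{2(\alpha+\beta)\}}\log^2n$ for $\ell<\ell_1$. It follows that $N_\ell\ge\lfloor\log^4n\rfloor$ and
\[
r_\ell\lesssim1+\bigl\{k_\ell^{1-2(\alpha\wedge\beta)/p}+k_\ell^2/n\bigr\}\log^4n\lesssim\kappa\log^8n.
\]
The number of owners of a type, multiplied by $\kappa$, is at most $K_\vartheta$. For $\theta$ this is immediate. For $\gamma$ it follows from K\H{o}nig's theorem that a minimum vertex cover and a maximum matching of a bipartite graph have the same size.

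Thus there are $O(K_\vartheta\log^9n)$ strata over all types, owners and levels. Each stratum needs $O(1)$ stored numbers and one pass, and its contribution is added to one accumulator per analysis. The strata can be divided evenly among the passes. Phase 2 stores $O(k_{\ell_0})$ numbers per analysis, and $k_{\ell_0}$ is polylogarithmic. For a constant $C_0$, the total memory is therefore
\begin{equation}\label{eq:memory}
O\bigl(K_\vartheta T^{-1}\log^{10}n+|\cE|\log^{C_0}n\bigr)\quad\text{bits}.
\end{equation}
A pass takes $O(n|\cE|\log n)$ arithmetic operations.

\subsection{Budget Guarantees and Root-$n$ Inference}

The first theorem shows that this budget loses no first-order precision.

\begin{theorem}[Efficient estimation within the budget]\label{thm:upper}
Let Assumption~\ref{as:model} hold and let $\vartheta\in\{\theta,\gamma\}$. There is a constant $C_1$ such that, whenever
\[
B\ge|\cE|\log^{C_1}n\qquad\text{and}\qquad TB\ge C_1K_\vartheta\log^{10}n,
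\]
Algorithm~\ref{alg}, run for all types, is a $(T,B)$-procedure and satisfies
\begin{equation}\label{eq:linear}
\max_{(i,j)\in\cE}\ \sup_{P\in\cP^\vartheta}\E\Bigl\{\widehat\vartheta_{ij}-\vartheta_{ij}-\frac1n\sum_{t=1}^n\psi_{ij}^\vartheta(\bm O_t)\Bigr\}^2\le\frac{C}{n\log^2n}.
\end{equation}
Along any sequence of pairs and laws in $\cP^\vartheta$ with $\operatorname{Var}\psi^\vartheta_{ij}$ bounded away from zero, $(n/\widehat V_{ij})^{1/2}(\widehat\vartheta_{ij}-\vartheta_{ij})$ converges in distribution to $\mathcal N(0,1)$.
\end{theorem}

The converse must exclude every other way of sharing memory. Its main tool bounds what two parties can learn about many inner products at once. Call a random vector $x$ \emph{$\lambda$-dominated} if, on an extension of the probability space, $x=\sqrt\lambda\,\E(G\mid x)$ for a standard Gaussian vector $G$.

\begin{lemma}[Simultaneous inner products]\label{lem:sum}
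Let $\Xi$ and $\Upsilon$ be independent random elements. Let $\Pi$ take $|\Pi|<\infty$ values, with each event $\{\Pi=\pi\}$ of the form $\{\Xi\in E_\pi\}\cap\{\Upsilon\in E'_\pi\}$. Let $x=(x_1,\dots,x_H)$ be a $\lambda$-dominated function of $\Xi$ and $y=(y_1,\dots,y_H)$ a $\lambda'$-dominated function of $\Upsilon$, with $x_i,y_i\in\mathbb R^k$. Then
\[
\sum_{i=1}^H\E\bigl\{\E(x_i^\top y_i\mid\Xi,\Pi)\bigr\}^2\le2\lambda\lambda'\log|\Pi|.
\]
\end{lemma}

The bound depends on neither $k$ nor $H$. For one inner product, inequalities of this kind are due to \citet{hadar} and \citet{girish}. Adding information over independent coordinates is the standard direct-sum method \citep{baryossef}. We give a short proof through conditional covariance determinants.

For ATEs, the lower bound places one independent effect-modification problem for each treatment inside an outcome that may be shared. The next condition keeps the moments of that outcome bounded.

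\begin{assumption}[Treatments per outcome]\label{as:degree}
For every $(i,j)\in\cE$, outcome $j$ belongs to at most $n^{\beta_j/(\alpha_i+\beta_j)}$ pairs.
\end{assumption}

\begin{theorem}[Necessity of the budget]\label{thm:lower}
Let Assumption~\ref{as:model} hold, together with Assumption~\ref{as:degree} if $\vartheta=\theta$. There are constants $c,\delta>0$ with the following property. If $\log n\le L\le n^\delta$, $B\ge|\cE|$ and
\[
TB\le K_\vartheta/L^{26},
\]
then every covariate-assisted $(T,B)$-procedure satisfies
\[
\max_{(i,j)\in\cE}\ \sup_{P\in\cP^\theta\cap\cP^\gamma}\E(\widehat\vartheta_{ij}-\vartheta_{ij})^2\ge\frac{cL^2}n.
\]
This remains true when the covariates are known to be uniform.
\end{theorem}

The proof builds models in which the effects can be detected only by combining different records from the same cell. Pairs of records that are close in the stream are too few to matter. Information from other pairs must cross a boundary between blocks of records, and only $TB$ bits cross each boundary. Lemma~\ref{lem:sum} shows that the analyses must divide these bits among themselves.

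\begin{corollary}[Budget threshold]\label{cor}
Let Assumption~\ref{as:model} hold, together with Assumption~\ref{as:degree} if $\vartheta=\theta$, and let $B\ge|\cE|\log^{C_1}n$. Let $\mathcal R_n$ be the infimum over $(T,B)$-procedures of $n\max_{\cE}\sup_{\cP^\vartheta}\E(\widehat\vartheta_{ij}-\vartheta_{ij})^2$.
\begin{enumerate}
\item If $TB\ge C_1K_\vartheta\log^{10}n$, then $\mathcal R_n=O(1)$.
\item If $TB\le K_\vartheta/\log^{26}n$, then $\mathcal R_n\to\infty$.
\item If $TB\le K_\vartheta n^{-\epsilon}$ for a fixed $\epsilon>0$, then $\mathcal R_n$ grows at least as a positive power of $n$.
\end{enumerate}
\end{corollary}

The first statement follows from Theorem~\ref{thm:upper}. The other two follow from Theorem~\ref{thm:lower} with $L=\log n$ and $L=n^{\delta\wedge(\epsilon/26)}$.

\section{Worked Budgets}\label{sec:examples}

This section evaluates the formulas; it reports no numerical experiments. Suppose that $n_W$ treatments are each paired with all of $n_Y$ outcomes, with common smoothness $(\alpha,\beta)$ and $n_W\le n^{\beta/(\alpha+\beta)}$. Then
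\[
K_\theta=n_W\kappa,\qquad K_\gamma=\min(n_W,n_Y)\,\kappa.
\]
Running the analyses separately would cost $n_Wn_Y\kappa$. Table~\ref{tab} gives an example.

\begin{table}[htbp]
\centering
\caption{Budget $TB$, up to logarithms, for $p=10$ and $\alpha=\beta=3$, when $B\ge|\cE|\log^{C_1}n$.}\label{tab}
\begin{tabular}{ccccc}
\toprule
Treatments & Outcomes & Separate analyses & ATEs & Covariances\\
\midrule
$1$ & $1$ & $n^{2/3}$ & $n^{2/3}$ & $n^{2/3}$\\
$1$ & $n^{1/4}$ & $n^{11/12}$ & $n^{2/3}$ & $n^{2/3}$\\
$n^{1/4}$ & $1$ & $n^{11/12}$ & $n^{11/12}$ & $n^{2/3}$\\
$n^{1/4}$ & $n^{1/4}$ & $n^{7/6}$ & $n^{11/12}$ & $n^{11/12}$\\
\bottomrule
\end{tabular}
\end{table}

The first row shows what is lost by confining estimation to a working sample. Root-$r$ inference on $r\approx n^{2/3}$ stored records has error near $n^{-1/3}$. Under Assumption~\ref{as:model}, the same memory, up to logarithms, gives the efficient $n^{-1/2}$ error in one scan. The second row supports the reuse of outcome-blind designs, since further outcomes leave the budget unchanged.

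The third row shows that the choice of estimand matters. One summary of the outcome serves all the covariances. For ATEs, the outcome regression differs from one treatment to the next, and no procedure improves on separate analyses by more than logarithmic factors. The gap persists when both problems are posed on the same model $\cP^\theta\cap\cP^\gamma$.

\section{Conclusions}\label{sec:conclusion}

Under the stated conditions, the budget for root-$n$ accuracy throughout a DML workflow is given up to logarithms by \eqref{eq:K}. Memory and passes can be exchanged in inverse proportion once the memory holds a small state for each analysis. For ATEs, it is near-optimal to give each treatment an outcome-blind skeleton. For conditional covariances, it is near-optimal to place the skeletons on a vertex cover.

The results have several limits. The lower bounds concern scans in a fixed order. They do not cover sorting the file or random access to treatments and outcomes. The estimator uses known smoothness indices, and its constants and logarithmic factors have not been tuned for practical sample sizes. The logarithmic gap between the two theorems remains. We also do not know the ATE budget when Assumption~\ref{as:degree} fails, although Theorem~\ref{thm:upper} still applies there.

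\appendix
\section{Technical Details}

Throughout, $\|Z\|_2=(\E|Z|^2)^{1/2}$.

\subsection{Proof of Lemma~\ref{lem:fit}}
\begin{proof}
Put $\bm G_t=A_t\h_t\h_t^\top$ and $\bm G=\E\bm G_t$. The density and overlap bounds give $\bm G\succeq M^{-3}\mathrm{Id}$. Also $0\preceq\eta\bm G_t\preceq\mathrm{Id}$, and $\eta\asymp1$ by scaling. The coefficient vector of $a_*$ is $\bm v_*=\bm G^{-1}\E(\h_tR_t)$, which is bounded. The error $\bm\epsilon_t=\bm v_t-\bm v_*$ satisfies
\[
\bm\epsilon_t=(\mathrm{Id}-\eta\bm G_t)\bm\epsilon_{t-1}+\eta\h_t(R_t-A_t\h_t^\top\bm v_*).
\]
The last term is centred and has bounded second moment. Hence $\E\bm\epsilon_t=(\mathrm{Id}-\eta\bm G)^t\bm\epsilon_0$, which gives the first bound.

Since $(\mathrm{Id}-\eta\bm G_t)^2\preceq\mathrm{Id}-\eta\bm G_t$, we have $\|\bm\epsilon_t\|_2\le(1-\eta M^{-3})^{1/2}\|\bm\epsilon_{t-1}\|_2+C$. Thus $\sup_t\|\bm\epsilon_t\|_2\lesssim1$. Continue the recursion with one more independent record, and write $\bm\epsilon_{t+1}=\bm\epsilon_t-\eta\bm G\bm\epsilon_t+\bm f_{t+1}$. The $\bm f_t$ are martingale differences with bounded second moments. Summing gives
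\[
\eta\bm G\sum_{t=N+1}^{2N}\bm\epsilon_t=\bm\epsilon_{N+1}-\bm\epsilon_{2N+1}+\sum_{t=N+1}^{2N}\bm f_{t+1}.
\]
The right side has norm $O(\sqrt N)$, which gives the second bound.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:weights}}
\begin{proof}
The reversed recursion is $\bm y_{2N+1}=0$ and $\bm y_t=(\mathrm{Id}-\eta\bm G_t)\bm y_{t+1}+\eta\h_tR_t'$, with $\bar{\bm v}=N^{-1}\sum_{t\le N}\bm y_t$. Since $\bm z_t=(\mathrm{Id}-\eta\bm G_t)\bm z_t'$, evaluating $\bm y_t^\top\bm z_t'$ in two ways gives
\[
\bm z_{t-1}^\top\bm y_t+N^{-1}\bm c^\top\bm y_t\one\{t\le N\}=\bm z_t^\top\bm y_{t+1}+w_tR_t'.
\]
Sum over $t$ and use $\bm z_0=\bm y_{2N+1}=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\begin{proof}
The budget claim follows from \eqref{eq:memory}. Fix a pair and one of its components. The tuning is symmetric in $\alpha$ and $\beta$, so we may name them so that $\|a\|_\alpha+\|b\|_\beta\lesssim1$. Taylor approximation, the density and overlap bounds, and equivalence of norms on polynomials give
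\begin{equation}\label{eq:approx}
\sup|a-a_\ell|\lesssim k_\ell^{-\alpha/p},\qquad\sup|b-b_\ell|\lesssim k_\ell^{-\beta/p}.
\end{equation}

We first analyse an ideal version with no truncation, rounding or clipping. In this version each training segment is continued by its own independent artificial records until every cell has enough. Local fits from different cells or segments are then independent, and Lemma~\ref{lem:fit} applies to each.

\emph{Corrections.} Fix $\ell$ and drop it from $k_\ell,r_\ell,N_\ell$. Each cell is an anchor with probability $r/k$. Independence of the segments, Lemma~\ref{lem:fit} and \eqref{eq:telescope} give
\[
\E\widehat\Delta=\sum_Q\ip{\E\widehat d_Q}{b-\E\widehat b_Q}=\chi_{\ell+1}-\chi_\ell+O(e^{-cN}).
\]
Since $N\le k^{2(\alpha\wedge\beta)/p}$, Lemma~\ref{lem:fit} and \eqref{eq:approx} give
\[
\E\sup_Q|\widehat d_Q|^2\lesssim1/N,\qquad\E\sup_Q|b-\widehat b_Q|^2\lesssim1/N.
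\]
Given the anchors and fits, the mean of $\widehat\Delta$ is $(k/r)\sum_{Q\text{ anchor}}\ip{\widehat d_Q}{b-\widehat b_Q}$. The $r$ summands are independent, and each has second moment $O(k^{-2}N^{-2})$. So this conditional mean has variance $O(r^{-1}N^{-2})$. The expected conditional variance of $\widehat\Delta$ is at most
\[
\frac{Ck^2}{r^2n_\ell}\cdot\frac rk\cdot\frac1N\lesssim\frac1{rN^2},
\]
because the anchors are disjoint and $\E(R'^2\mid\X)\lesssim1$. There are at least $cn/(Nk)$ independent rounds. Their average therefore has variance
\[
O\Bigl(\frac k{rNn}\Bigr)=O\Bigl(\frac1{n\log^4n}\Bigr).
\]
Apply the triangle inequality over the $O(\log n)$ levels. The total correction equals $\chi_{\ell_1}-\chi_{\ell_0}$ up to an error of $L_2$ norm $O(n^{-1/2}/\log n)$. By \eqref{eq:telescope} and \eqref{eq:approx}, $|\chi-\chi_{\ell_1}|$ obeys the same bound.

\emph{Coarse estimate.} We have
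\[
\psi^*(\widehat a,\widehat b)-\psi^*(a,b)=(\widehat a-a)(R'-Ab)+(\widehat b-b)(R-Aa)-A(\widehat a-a)(\widehat b-b).
\]
The two pilot fits are independent and have pointwise mean squared errors $O(\log^{-4}n)$. So this difference has $L_2$ norm $O(\log^{-2}n)$. Its mean given the pilot is
\[
-\ip{\widehat a-a}{\widehat b-b}=-(\chi-\chi_{\ell_0})-\ip{\widehat a-a_{\ell_0}}{\widehat b-b_{\ell_0}},
\]
and the last term has $L_2$ norm $O(1/N_*)$. Omitting the $2n_*$ pilot records changes the sample mean of a fixed function with bounded variance by $O(\sqrt{n_*}/n)$ in $L_2$. Adding the corrections and combining the components proves \eqref{eq:linear} for the ideal version.

\emph{Implementation.} A training segment has expected count at least $4N$ in each cell, where $N$ is $N_\ell$ or $N_*$. The count is below $2N$ with probability at most $e^{-N/2}$. The outcome of the fixed pair is truncated in some record with probability at most $Mn^{-7}$. Outside an event of probability $O(n^{-7})$, the ideal and implemented versions therefore differ only by rounding and clipping.

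Each step of \eqref{eq:sgd} and \eqref{eq:weights} adds an input and applies a matrix of norm at most one. All other operations are sums of polynomially many products with a bounded number of factors. Hence all stored numbers, and the amplification of all rounding errors, are bounded by a fixed power of $n$. So $O(\log n)$ bits per number make the final rounding error at most $1/n$.

Let $\bar\psi$ be the average in \eqref{eq:linear}; then $\E\bar\psi^4\lesssim n^{-2}$. Since $|\vartheta_{ij}|\le M$, clipping increases the remainder by at most $|\bar\psi|\one\{|\bar\psi|>M\}$, whose second moment is $O(n^{-2})$. On the exceptional event the remainder is at most $3M+|\bar\psi|$. This proves \eqref{eq:linear}.

Finally, the fitted score differs from $\psi_{ij}^\vartheta+\vartheta_{ij}$ by $o(1)$ in $L_2$, and $\psi^\vartheta_{ij}$ has bounded fourth moment. Thus $\widehat V_{ij}-\operatorname{Var}\psi_{ij}^\vartheta\to0$ in probability. The Lyapunov and Slutsky theorems give the normal limit.
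\end{proof}

\subsection{Proof of Lemma~\ref{lem:sum}}
\begin{proof}
Generate the Gaussian vectors $G$ and $G'$ from $x$ and $y$ using independent extra randomness. The pairs $(\Xi,G)$ and $(\Upsilon,G')$ are independent. They remain independent given $\Pi$, because each event $\{\Pi=\pi\}$ is a product set. Put
\[
v_i=\E(G_i'\mid\Pi),\qquad\Sigma_i=\operatorname{Cov}(G_i\mid\Pi),\qquad\Sigma_i'=\operatorname{Cov}(G_i'\mid\Pi).
\]
The covariances are positive definite, since the conditional laws have densities. We have
\[
\E(x_i^\top y_i\mid\Xi,\Pi)=\sqrt{\lambda\lambda'}\,\E(G_i^\top v_i\mid\Xi,\Pi).
\]
By Jensen's inequality, it suffices to show that $\sum_i\E(G_i^\top v_i)^2\le2\log|\Pi|$.

Conditional independence gives
\[
k=\E(G_i^\top G_i')^2=\E(G_i^\top v_i)^2+\E(G_i^\top\Sigma_i'G_i)\ge\E(G_i^\top v_i)^2+\E\operatorname{tr}(\Sigma_i\Sigma_i').
\]
Applying $z\ge1+\log z$ to the eigenvalues of $\Sigma_i\Sigma_i'$ yields
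\[
\E(G_i^\top v_i)^2\le-\E\log\det\Sigma_i-\E\log\det\Sigma_i'.
\]
The Gaussian law maximises entropy for a given covariance. Hence $-\E\log\det\Sigma_i\le2\operatorname{MI}(G_i;\Pi)$, where $\operatorname{MI}$ is mutual information, and likewise for $G_i'$. The $2H$ vectors $G_i,G_i'$ are independent. So their mutual informations with $\Pi$ sum to at most $\operatorname{MI}(G,G';\Pi)\le\log|\Pi|$.
\end{proof}

We shall use two examples of domination. A centred Gaussian vector with covariance $\Sigma\preceq\lambda\mathrm{Id}$ is $\lambda$-dominated: add independent Gaussian noise with covariance $\lambda\mathrm{Id}-\Sigma$. Next, suppose that the coordinates of a vector are weighted sums of disjoint sets of independent fair signs, with squared weights summing to at most $\lambda$ in each coordinate. This vector is $2\lambda$-dominated. To see this, multiply each sign by an independent copy of $\sqrt{\pi/2}\,|\mathcal N(0,1)|$ and apply the first example.

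\subsection{Construction of the Hard Models}\label{app:construct}

From here on, the hypotheses of Theorem~\ref{thm:lower} hold and $\delta$ is a sufficiently small constant.

\emph{Selecting pairs.} For $\theta$, select a most expensive pair for each treatment. For $\gamma$, select a matching of maximum weight. Keep only the type $(\alpha,\beta)$ with the largest total weight. This weight is at least $K_\vartheta/|\mathbb S|^2$. If the type had $\kappa=1$, then $K_\vartheta\le|\mathbb S|^2|\cE|\le|\mathbb S|^2TB$, contrary to hypothesis. So $\alpha\wedge\beta<p/2$.

At each outcome, retain a fraction $L^{-8}$ of the remaining pairs, rounded up. Label the retained pairs $(i,j(i))$ for $i=1,\dots,H$. Let $D$ be the largest number of them that share an outcome. Then
\begin{equation}\label{eq:HD}
H\kappa\gtrsim K_\vartheta L^{-8},\qquad D\le2n^{\beta/(\alpha+\beta)}L^{-8},
\end{equation}
and $D=1$ for $\gamma$. Outcomes outside the retained pairs are set to zero. Treatments outside them are independent fair coins, which we absorb into the seed.

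\emph{Scales.} Put
\[
q=\bigl\lceil(\sqrt n/L^3)^{1/(\alpha+\beta)}\bigr\rceil,\quad k=q^p,\quad\sigma_\mu=\frac{q^{-\alpha}}L,\quad\sigma_\nu=\frac{q^{-\beta}}L,\quad\bar\rho=\frac{\sigma_\mu\sigma_\nu}2.
\]
Since $p/(\alpha+\beta)<2$ and $\delta$ is small,
\begin{equation}\label{eq:scales}
\bar\rho\asymp L/\sqrt n,\qquad L^2\le k\le n/L^4,\qquad\sigma_\mu L^3\to0,\qquad D\sigma_\nu^2\lesssim L^{-4}.
\end{equation}
Divide the cube into $k$ congruent cells. Fix a nonzero smooth function $u_0$ with compact support in $(0,1)^p$, $|u_0|\le1$ and $\int u_0=0$. Let $u$ consist of a rescaled copy of $u_0$ in each cell.

\emph{Distributions.} Let $\bm\rho\in[0,\bar\rho]^H$. Independently for each $i$ and each cell $Q$, draw a centred Gaussian pair $(\mu_{iQ},\nu_{iQ})$ with variances $\sigma_\mu^2,\sigma_\nu^2$ and covariance $\rho_i$. Write $\pi_{\rho_i}$ for its density and $\Theta=(\mu,\nu)$ for the whole collection.

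Given $\Theta$, generate i.i.d.\ records as follows. Draw $\X_t$ uniformly, let $Q_t$ be its cell, and put $u_t=u(\X_t)$. Draw independent standard normal variables $g_{it}$ and $\varepsilon_{jt}$. For $\theta$, let the $s_{it}$ be independent fair signs; for $\gamma$, let $s_{it}=1$. We call $(g,\varepsilon,s)$ the \emph{noise}. Set
\begin{equation}\label{eq:hard}
\begin{gathered}
\omega_{it}=u_t\mu_{iQ_t}+g_{it},\qquad W_{it}=\one\{s_{it}=1,\ \omega_{it}>0\},\\
Y_{jt}=\sum_{i:j(i)=j}s_{it}\bigl(u_t\nu_{iQ_t}-\rho_iu_t^2\omega_{it}\bigr)+\varepsilon_{jt}.
\end{gathered}
\end{equation}
Let $\mathcal G$ be the event that $|\mu_{iQ}|\le\sigma_\mu L^{3/4}$ and $|\nu_{iQ}|\le\sigma_\nu L^{3/4}$ for all $i,Q$. Its complement has probability at most $4Hk\exp(-L^{3/2}/2)=o(1)$.

\begin{lemma}[Membership and separation]\label{lem:member}
On $\mathcal G$, the law of a record given $\Theta$ belongs to $\cP^\theta\cap\cP^\gamma$. There is a constant $c_\vartheta\ne0$ such that, uniformly in $i$ and $\bm\rho$,
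\[
\E\{(\vartheta_{ij(i)}-c_\vartheta\rho_i)^2\one_{\mathcal G}\}=o(\bar\rho^2).
\]
\end{lemma}

\begin{proof}
Let $F$ and $\varphi$ be the standard normal distribution function and density, and put $F_1(z)=zF(z)+\varphi(z)$. Consider a retained pair and suppress indices.

In the construction for $\theta$, we have $m_j=0$, $e=F(u\mu)/2$ and
\[
em_1=-(1-e)m_0=\E(WY\mid\X)=\tfrac12\{u\nu F(u\mu)-\rho u^2F_1(u\mu)\}.
\]
In the construction for $\gamma$, we have $e=F(u\mu)$, $m_j=u\nu-\rho u^3\mu$ and
\[
\operatorname{Cov}(W,Y\mid\X)=e(m_1-m_j)=-(1-e)(m_0-m_j)=-\rho u^2\varphi(u\mu).
\]

In both cases $e$ is a constant plus a smooth bump in each cell, whose derivatives of any fixed order $v$ are $O(|\mu|q^v)$. The functions $m_0,m_1,m_j$ are sums of bumps with derivatives $O\{(|\nu|+\rho)q^v\}$. On $\mathcal G$, the bumps therefore contribute $O(L^{-1/4})$ to the relevant H\"older norms. Also $1/5\le e\le4/5$. For a pair that was not retained, $W_i$ and $Y_j$ are independent given $\X$, so $m_{ijg}=m_j$.

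On $\mathcal G$, the sum in \eqref{eq:hard} has conditional $L_4$ norm $O(\sqrt D\sigma_\nu L^{3/4})=o(1)$ given $\X$. This follows from Khintchine's inequality for $\theta$, and directly for $\gamma$. Hence $\E(Y_j^4\mid\X)\le4$ and $\E(Y_j^4\mid\X,W_i)\le20$. This proves membership.

The covariance formula gives the second claim for $\gamma$, with $c_\gamma=-\varphi(0)\int u_0^2$. For $\theta$, Taylor expansion gives
\begin{align*}
m_1-m_0&=\frac{u\nu}{1-e}-\frac{\rho u^2F_1(u\mu)}{2e(1-e)}\\
&=\frac43u\nu+\varphi(0)u^2\Bigl(\frac89\mu\nu-\frac83\rho\Bigr)+O(\mu^2|\nu|+\rho|\mu|).
\end{align*}
The first term integrates to zero over each cell. The remainder is $o(\bar\rho)$ on $\mathcal G$, by \eqref{eq:scales}. The average $k^{-1}\sum_Q\mu_Q\nu_Q$ has mean $\rho$ and variance $O(\bar\rho^2/k)$. The claim follows with $c_\theta=-(16/9)\varphi(0)\int u_0^2$.
\end{proof}

\subsection{The Information Retained by a Procedure}

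Fix the seed, and let $\mathsf S$ be the final state. For an interval $I$ of record numbers, let $\Pi_I$ list the states on entering and leaving $I$ in all $T$ passes. It takes at most $2^{2TB}$ values.

Given $\cX$, each event $\{\Pi_I=\pi\}$ is a product of two conditions. The records inside $I$ must carry each listed entry state to the listed exit state. The records outside $I$ must carry the initial state to the first entry state, and each exit state to the next entry state. This is the product structure required by Lemma~\ref{lem:sum}.

\begin{lemma}[Additivity over intervals]\label{lem:local}
Let intervals $I$ partition $\{1,\dots,n\}$. Let $V_I$ be a square-integrable function of $\cX$, $\Theta$ and the noise in $I$, with $\E(V_I\mid\cX,\Theta)=0$. Then
\[
\Bigl\|\E\Bigl(\sum_IV_I\Bigm|\cX,\mathsf S\Bigr)\Bigr\|_2^2\le\sum_I\|\E(V_I\mid\cX,\Theta,\Pi_I)\|_2^2.
\]
\end{lemma}

\begin{proof}
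Let $\mathcal F$ be generated by $\cX$, $\Theta$ and all the $\Pi_I$. It determines $\mathsf S$. Given $(\cX,\Theta)$, the noises in different intervals are independent. Specifying all the $\Pi_I$ restricts the noise in each $I$ to a set determined by $(\cX,\Theta,\Pi_I)$. So the intervals remain independent given $\mathcal F$, and $\E(V_I\mid\mathcal F)=\E(V_I\mid\cX,\Theta,\Pi_I)$. For $I\ne I'$,
\[
\E\{\E(V_I\mid\mathcal F)\E(V_{I'}\mid\mathcal F)\}=\E(V_IV_{I'})=0.
\]
Jensen's inequality completes the proof.
\end{proof}

Let $\mathcal I_i(\bm\rho)$ be the Fisher information about $\rho_i$ in $(\cX,\mathsf S)$, with $\Theta$ integrated out. Given $\cX$ and the signs $s$, the array $(\omega,Y)$ is Gaussian with a nonsingular covariance that is smooth in $\bm\rho$. Hence the probability of each final state given $\cX$ is smooth in $\bm\rho$, and it is either always positive or always zero. The Gaussian form also justifies the differentiations and integrations by parts below.

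\begin{proposition}[Total information]\label{prop:info}
For every $\bm\rho\in[0,\bar\rho]^H$,
\[
\sum_{i=1}^H\mathcal I_i(\bm\rho)\lesssim\frac{Hn}{L^2}+\frac{TB\,nL^{16}}\kappa.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the score.} Put $\tilde\varepsilon_{it}=s_{it}\varepsilon_{j(i)t}$. For an interval $I$, define vectors $\Phi_i^I,\Psi_i^I\in\mathbb R^k$ by
\[
\Phi^I_{iQ}=\sum_{t\in I:Q_t=Q}u_tg_{it},\qquad\Psi^I_{iQ}=\sum_{t\in I:Q_t=Q}u_t\tilde\varepsilon_{it}.
\]
We omit $I$ when it is the whole stream.

Let $\mathcal D=(\cX,s,\omega,Y)$, which determines $\mathsf S$. Given $(\cX,s,\Theta)$, the likelihood of $(\omega,Y)$ is $\mathcal L=\prod\varphi(g_{it})\prod\varphi(\varepsilon_{jt})$, with $g$ and $\varepsilon$ solved from \eqref{eq:hard}. For fixed $\mathcal D$, $g$ does not depend on $\nu$, and $\varepsilon$ does not depend on $\mu$. Consequently
\begin{gather*}
\partial_{\mu_{iQ}}\mathcal L=\Phi_{iQ}\mathcal L,\qquad\partial_{\nu_{iQ}}\mathcal L=\Psi_{iQ}\mathcal L,\qquad\partial_{\mu_{iQ}}\partial_{\nu_{iQ}}\mathcal L=\Phi_{iQ}\Psi_{iQ}\mathcal L,\\
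\partial_{\rho_i}\mathcal L=-\mathcal L\sum_tu_t^2\omega_{it}\tilde\varepsilon_{it}.
\end{gather*}
The bivariate normal density satisfies Plackett's identity $\partial_\rho\pi_\rho=\partial_\mu\partial_\nu\pi_\rho$. Two integrations by parts show that the score of $\mathcal D$ for $\rho_i$ is the conditional expectation, given $\mathcal D$, of
\begin{equation}\label{eq:score}
\Phi_i^\top\Psi_i-\sum_tu_t^2\omega_{it}\tilde\varepsilon_{it}
=\sum_{t\ne t':Q_t=Q_{t'}}u_tu_{t'}g_{it}\tilde\varepsilon_{it'}-\sum_tu_t^3\mu_{iQ_t}\tilde\varepsilon_{it}.
\end{equation}
Let $\xi_{iQ}$ and $\zeta_{iQ}$ be $-\partial_\mu\log\pi_{\rho_i}$ and $-\partial_\nu\log\pi_{\rho_i}$, evaluated at $(\mu_{iQ},\nu_{iQ})$. One integration by parts gives
\begin{equation}\label{eq:stein}
\E\{(\xi_i-\Phi_i)^\top\Psi_i\mid\mathcal D\}=0,\qquad\E\{(\zeta_i-\Psi_i)^\top\Phi_i\mid\mathcal D\}=0.
\end{equation}

\emph{Step 2: nearby records.} Divide the stream into consecutive blocks of length $\asymp k/L^2$. Choose the number of blocks to be a power of two and their lengths to differ by at most one. The terms in each sum on the right of \eqref{eq:score} are centred and uncorrelated. So the pairs $(t,t')$ within a common block contribute second moment $O(n/L^2)$. The last sum has second moment at most $n\sigma_\mu^2\le n/L^2$. What remains is
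\[
U_i=\Phi_i^\top\Psi_i-\sum_{I\text{ block}}(\Phi_i^I)^\top\Psi_i^I.
\]
It therefore suffices to prove
\begin{equation}\label{eq:goal}
\mathcal U:=\sum_i\|\E(U_i\mid\cX,\mathsf S)\|_2^2\lesssim TB\,nL^{16}/\kappa.
\end{equation}

For an interval $I$, put
\[
\Lambda_I=\Bigl(1+\max_{j,\,t\in I}\varepsilon_{jt}^2\Bigr)\max_Q\#\{t\in I:Q_t=Q\}.
\]
The two factors are independent. Gaussian and binomial tail bounds give
\begin{equation}\label{eq:Lambda}
\E\Lambda_I^2\lesssim L^2(L+|I|/k)^2.
\end{equation}
Given $\cX$ and the magnitudes $|\varepsilon|$, the signs of the $\tilde\varepsilon_{it}$ are independent and fair over both $i$ and $t$. For $\theta$ this is due to the $s_{it}$, and for $\gamma$ it holds because $D=1$. So the stacked vector $\Psi^I=(\Psi_i^I)_{i\le H}$ is conditionally $2\Lambda_I$-dominated. Given $\cX$, the stacked vector $\Phi^I$ is Gaussian, with covariance bounded by the largest cell count in $I$.

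\emph{Step 3: the case $\alpha<p/2$ and $\beta<p/2$.} Make the blocks the leaves of a balanced binary tree. Then $U_i$ is the sum, over internal nodes $I$ with left and right children $I'$ and $I''$, of
\[
V_{iI}=(\Phi_i^{I''})^\top\Psi_i^{I'}+(\Psi_i^{I''})^\top\Phi_i^{I'}.
\]
Condition on $\cC=(\cX,\Theta,|\varepsilon|)$. Let $\Upsilon$ be the remaining noise in $I'$, and let $\Xi$ be the remaining noise elsewhere. The list $\Pi_I$ is a function of $(\cC,\Xi,\Pi_{I'})$. Apply Lemma~\ref{lem:sum} with $\Pi=\Pi_{I'}$ to each of the two terms, and then apply Jensen's inequality. This gives
\[
\sum_i\|\E(V_{iI}\mid\cX,\Theta,\Pi_I)\|_2^2\lesssim TB\,\E\Lambda_I^2.
\]
The nodes at one depth partition the stream. By Lemma~\ref{lem:local}, \eqref{eq:Lambda} and \eqref{eq:scales}, their combined contribution is at most a constant times
\[
TB\,\frac n{|I|}L^2\Bigl(L+\frac{|I|}k\Bigr)^2\lesssim TB\,L^2\Bigl(\frac{nL^4}k+\frac{n^2}{k^2}\Bigr)\lesssim TB\,L^2\frac{n^2}{k^2}.
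\]
The triangle inequality over the $O(L)$ depths gives $\mathcal U\lesssim TB\,L^4n^2/k^2$. In this case $k^2/n\gtrsim\kappa L^{-12}$, which proves \eqref{eq:goal}.

\emph{Step 4: the case $\alpha<p/2\le\beta$.} By \eqref{eq:stein}, we may replace $U_i$ in \eqref{eq:goal} by $\sum_{I\text{ block}}V_{iI}$, where now
\[
V_{iI}=(\xi_i-\Phi_i^I)^\top\Psi_i^I.
\]
These variables satisfy the hypotheses of Lemma~\ref{lem:local}. Fix a block $I$, and use a subscript $I$ for restriction to it. Condition on $\cC=(\cX,\nu,\omega_I,|\varepsilon_I|)$. Let $\Xi$ consist of $\mu$ and the noise outside $I$, and let $\Upsilon=(s_I,\operatorname{sign}\varepsilon_I)$. These are independent given $\cC$. By \eqref{eq:hard}, the records in $I$ are functions of $(\cC,\Upsilon)$, and the other records are functions of $(\cC,\Xi)$.

The vector $\xi-\Phi^I$ is a function of $(\cC,\Xi)$. It is minus the gradient of the log density of $\mu$ given $\cC$. That density is Gaussian, so $\xi-\Phi^I$ is conditionally centred Gaussian with covariance equal to its precision matrix. This matrix is diagonal, with entries
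\[
\bigl(\sigma_\mu^2-\rho_i^2/\sigma_\nu^2\bigr)^{-1}+\sum_{t\in I:Q_t=Q}u_t^2\le2\sigma_\mu^{-2}+\Lambda_I.
\]
Lemma~\ref{lem:sum}, with $x=\xi-\Phi^I$, $y=\Psi^I$ and $\Pi=\Pi_I$, and Jensen's inequality give
\begin{equation}\label{eq:block}
\sum_i\|\E(V_{iI}\mid\cX,\Theta,\Pi_I)\|_2^2\lesssim TB\,\sigma_\mu^{-2}\,\E\Lambda_I^2\lesssim TB\,\sigma_\mu^{-2}L^4.
\end{equation}
There are $O(nL^2/k)$ blocks, so Lemma~\ref{lem:local} gives $\mathcal U\lesssim TB\,nL^6/(k\sigma_\mu^2)$. In this case $k\sigma_\mu^2\gtrsim\kappa L^{-8}$, which proves \eqref{eq:goal}.

\emph{Step 5: the case $\beta<p/2\le\alpha$.} Use the second identity in \eqref{eq:stein}, so that $V_{iI}=(\zeta_i-\Psi_i^I)^\top\Phi_i^I$. Define
\[
Z_{jt}=\sum_{i:j(i)=j}s_{it}u_t\nu_{iQ_t}+\varepsilon_{jt}.
\]
Condition on $\cC=(\cX,\mu,s_I,Z_I)$. Let $\Xi$ consist of $\nu$ and the noise outside $I$, and let $\Upsilon=g_I$. These are again conditionally independent. Since $Y_{jt}=Z_{jt}-\sum_{i:j(i)=j}s_{it}\rho_iu_t^2\omega_{it}$, the records in $I$ are functions of $(\cC,\Upsilon)$.

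The vector $\zeta-\Psi^I$ is minus the gradient of the Gaussian log density of $\nu$ given $\cC$. The precision matrix is block diagonal over outcomes and cells. Its prior part has norm at most $2\sigma_\nu^{-2}$. Each record in a cell adds a rank-one matrix of norm at most $D$ to each block of that cell. Since $D\lesssim\sigma_\nu^{-2}$, the norm of the precision is at most $C\sigma_\nu^{-2}$ times the largest cell count in $I$.

Lemma~\ref{lem:sum}, with $x=\zeta-\Psi^I$ and $y=\Phi^I$, therefore gives \eqref{eq:block} with $\sigma_\nu$ in place of $\sigma_\mu$. Hence $\mathcal U\lesssim TB\,nL^6/(k\sigma_\nu^2)$. In this case $k\sigma_\nu^2\gtrsim\kappa L^{-8}$, which proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Proposition~\ref{prop:info}, \eqref{eq:HD} and $TB\le K_\vartheta L^{-26}$ give
\[
\frac1H\sum_{i=1}^H\mathcal I_i(\bm\rho)\lesssim\frac n{L^2}
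\]
for every $\bm\rho$ and every seed. Give the $\rho_i$ independent priors with density $(2/\bar\rho)\sin^2(\pi\rho/\bar\rho)$ on $[0,\bar\rho]$. This density vanishes at the endpoints and has Fisher information $4\pi^2/\bar\rho^2\asymp n/L^2$.

The van Trees inequality \citep{gill} bounds the Bayes mean squared error below by the reciprocal of the prior information plus the mean Fisher information. Apply it to $\rho_i$, conditionally on the seed and the other coordinates, and then use Jensen's inequality. Any estimators $\widehat\rho_i$ computed from $\cX$, $\mathsf S$ and the seed satisfy
\begin{equation}\label{eq:vt}
\frac1H\sum_i\E(\widehat\rho_i-\rho_i)^2\ge\Bigl\{\frac1H\sum_i\E\mathcal I_i(\bm\rho)+\frac{4\pi^2}{\bar\rho^2}\Bigr\}^{-1}\gtrsim\bar\rho^2.
\end{equation}

Take $\widehat\rho_i$ to be $\widehat\vartheta_{ij(i)}/c_\vartheta$, clipped to $[0,\bar\rho]$. Let $\mathcal R$ be the maximal risk in the statement of the theorem. On $\mathcal G$, the records given $(\bm\rho,\Theta)$ are i.i.d.\ from a law in $\cP^\theta\cap\cP^\gamma$ with uniform covariates. Lemma~\ref{lem:member} therefore gives
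\[
\E(\widehat\rho_i-\rho_i)^2\le2c_\vartheta^{-2}\mathcal R+o(\bar\rho^2)+\bar\rho^2\Pr(\mathcal G^c)=2c_\vartheta^{-2}\mathcal R+o(\bar\rho^2).
\]
Comparison with \eqref{eq:vt} yields $\mathcal R\gtrsim\bar\rho^2\asymp L^2/n$.
\end{proof}

\end{document}
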